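# Boundary null controllability as the limit of internal controllability in rough planar domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study null controls for the heat equation that act in an $\varepsilon$-layer along an open piece of the boundary. The domain is planar, bounded and simply connected, and its Riemann map $f$ is Hölder continuous. The cost is always $O(\varepsilon^{-3/2})$, and suitable controls converge along subsequences to boundary null controls. If $1/f'$ is of Hardy class $H^1$ near the closure of the piece, and the edge of the piece has zero harmonic measure, this order is exact and the optimal controls converge to the optimal $L^2$ Dirichlet control. If the $H^1$ condition fails at infinitely many points of the piece, the cost is $o(\varepsilon^{-3/2})$. For self-similar quasidisks, such as the von Koch snowflake, the cost has exact order $\varepsilon^{-1-D/2}$, where $D<1$ is the correlation dimension of harmonic measure. In that case the limits of the optimal controls are carried by sets of zero harmonic measure. The results hold, with shifted exponents, for the degenerate equation $u_t=d^\alpha\Delta u$, where $d$ is the distance to the boundary, provided $d^{-\alpha'}$ is integrable for some $\alpha'>\alpha$.

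## 1. Introduction and statement of the main results

Fix $T>0$, a bounded simply connected domain $\Omega\subset\mathbb C$, and an open set $O\subset\mathbb C$ that meets $\partial\Omega$. For $\varepsilon\in(0,1)$, put
$$d(x)=\operatorname{dist}(x,\partial\Omega),\qquad \omega_\varepsilon=\{x\in\Omega\cap O:\ d(x)<\varepsilon\}.$$
We compare the internal null control problem
$$\begin{cases}u_t-d^\alpha\Delta u=h\chi_{\omega_\varepsilon}&\text{in }(0,T)\times\Omega,\\ u=0&\text{on }(0,T)\times\partial\Omega,\\ u(0)=u_0,\quad u(T)=0,\end{cases}\tag{1.1}$$
as $\varepsilon\to0$, with the boundary null control problem
$$\begin{cases}u_t-d^\alpha\Delta u=0&\text{in }(0,T)\times\Omega,\\ u=b&\text{on }(0,T)\times\partial\Omega,\\ u(0)=u_0,\quad u(T)=0.\end{cases}\tag{1.2}$$
Let $f$ map the unit disc $\mathbb D$ conformally onto $\Omega$. The standing hypothesis is:

**(H)** The map $f$ is Hölder continuous on $\overline{\mathbb D}$, $0\le\alpha<1$, and $d^{-\alpha'}\in L^1(\Omega)$ for some $\alpha'>\alpha$.

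The condition on $f$ holds for Lipschitz domains, quasidisks and John domains [17]. For the heat equation ($\alpha=0$) it implies the integrability condition [18]. For the von Koch snowflake, (H) means $0\le\alpha<2-\log4/\log3$.

The passage from internal to boundary control was carried out by Fabre [8] for waves, and by Chaves-Silva, Puel and Santos [6] for the heat equation in smooth domains. Araújo, Demarque and Viana [2] treated $u_t=(x^\alpha u_x)_x$ with a layer at the nondegenerate endpoint. They asked what happens in two dimensions, and what happens when the layer collapses onto the degeneracy. In these works the controls have size $\varepsilon^{-3/2}$, and the limit is identified through the trace of a normal derivative. For Lipschitz, locally star-shaped domains, null controllability from a fixed region is due to Apraiz, Escauriaza, Wang and Zhang [1].

We consider both questions of [2] for the nondivergence operator $d^\alpha\Delta$, whose one-dimensional version is studied in [3]. We also drop the assumption that the boundary has a normal. The bound $\varepsilon^{-3/2}$ survives, but it need not be sharp, and the limit need not be a function. To our knowledge the results are new already for $\alpha=0$.

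Let $H=L^2(\Omega,d^{-\alpha}dx)$, with norm $\|\cdot\|$. Let $A=-d^\alpha\Delta$ be the self-adjoint operator given by the form $\int|\nabla v|^2$ on $H^1_0(\Omega)$. Controls in (1.1) are measured in $L^2(0,T;H)$, and the *optimal* control is the one of least norm. The *cost* $K_\varepsilon$ is the supremum of that least norm over $\|u_0\|\le1$.

We identify functions and measures on $\Omega$ and on $\mathbb D$ through $f$. Write $\mathbb T=\partial\mathbb D$ and
$$\sigma(z)=1-|z|,\qquad Nv=v/\sigma,\qquad m_\varepsilon=\sigma^2d^{-\alpha}\chi_{\omega_\varepsilon}\,dx,$$
$$\Gamma=\mathbb T\cap f^{-1}(O),\qquad \Gamma^*=\mathbb T\cap f^{-1}(\overline O).$$
Proposition 2.1 gives an integer $k$ such that $N$ maps $X=\operatorname{dom}(A^k)$ into $C(\overline{\mathbb D})$. On $\mathbb T$, $Nv$ is the inward normal derivative of $v\circ f$.

**Definition 1.1.** Let $\nu$ be a finite positive measure on $\overline{\mathbb D}$, let $g\in L^2(dt\,d\nu)$, and put $b=g\,dt\,d\nu$. The *solution by transposition* with data $(u_0,b)$ is the function $u\in C([0,T];X')$ given by
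$$\langle u(t),v\rangle=(u_0,e^{-tA}v)+\int_0^t\!\!\int g\,Ne^{-(t-s)A}v\,d\nu\,ds,\qquad v\in X.\tag{1.3}$$
We say that $(u,b)$ *solves* (1.2) if $\nu$ is carried by $\mathbb T$ and $u(T)=0$. Solutions $(u_\varepsilon,h_\varepsilon)$ of (1.1) *converge* to $(u,b)$ if
$$(h_\varepsilon/\sigma)\,dt\,dm_\varepsilon\to b\ \text{ weakly as measures},\qquad u_\varepsilon(t)\to u(t)\ \text{ in }X'\text{ for every }t.$$

For $\nu=m_\varepsilon$ and $g=h/\sigma$, formula (1.3) is Duhamel's formula for (1.1). For $b=b(t,\zeta)\,dt\,|d\zeta|$, Green's formula shows that it is the usual weak form of the Dirichlet condition.

**Definition 1.2.**

(I) A point of $\mathbb T$ is *regular* if it lies in an open arc $I$ with $\sup_{r<1}\int_I|f'(r\zeta)|^{-1}|d\zeta|<\infty$. The set of the remaining points is denoted by $\Sigma$.

(II) The boundary is *porous on lines* if there is $c>0$ such that every segment $S$ contains a point at distance at least $c|S|$ from $\partial\Omega$.

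(III) The domain is *self-similar* if there are $c,r_0>0$ with the following property. For any discs $B,B'$ centred on $\partial\Omega$, with radii $r,r'\le r_0$, some similarity $F$ of ratio at least $cr'/r$ satisfies $F(B)\subset B'$ and $F(\Omega\cap B)=\Omega\cap F(B)$.

The first theorem needs nothing beyond (H).

**Theorem 1.3.** *Assume (H). For every $u_0\in H$ there are solutions $(u_\varepsilon,h_\varepsilon)$ of (1.1) with*
$$\|h_\varepsilon\|_{L^2(0,T;H)}\le C\varepsilon^{-(3-\alpha)/2}\|u_0\|,\qquad C=C(\Omega,O,\alpha,T),$$
*such that every sequence $\varepsilon\to0$ has a subsequence along which they converge to a solution $(u,b)$ of (1.2), with $b$ supported in $[0,T]\times\Gamma^*$.*

The second describes when this rate is the true one.

**Theorem 1.4.** *Assume (H).*

*(a) Suppose that $\Sigma\cap\Gamma^*=\emptyset$ and that $\Gamma^*\setminus\Gamma$ has zero length. Then (1.2) is solvable with Dirichlet data in $L^2((0,T)\times\Gamma;dt\,ds)$, where $ds=|f'||d\zeta|$ is arc length. The cost $K_\partial\in(0,\infty)$ of this problem satisfies*
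$$\lim_{\varepsilon\to0}\varepsilon^{(3-\alpha)/2}K_\varepsilon=\sqrt{3-\alpha}\;K_\partial .$$
*For each $u_0$, the optimal solutions of (1.1) converge to the solution of (1.2) whose datum has least norm in that space.*

*(b) If $\Sigma\cap\Gamma$ is infinite, then $\varepsilon^{(3-\alpha)/2}K_\varepsilon\to0$.*

*(c) If $\partial\Omega$ is porous on lines, then $K_\varepsilon\le C\varepsilon^{-(3-\alpha)/2+\kappa}$ for some $\kappa>0$.*

The third gives the exact law on fractals. Let $\varpi$ be the harmonic measure of $\Omega$ at $f(0)$.

**Theorem 1.5.** *Assume (H), and let $\Omega$ be a self-similar quasidisk. There is $D\in[0,1)$ such that*
$$(\varpi\otimes\varpi)\{|\xi-\eta|<r\}\asymp r^D\qquad(0<r\le1),$$
*and, for every $O$ and $T$,*
$$K_\varepsilon\asymp\varepsilon^{-(2-\alpha+D)/2}.$$
*Every sequence $\varepsilon\to0$ has a subsequence along which $m_\varepsilon/m_\varepsilon(\mathbb D)$ converges weakly to a probability measure $\mu$ on the boundary. Along it, for every $u_0$, the optimal solutions of (1.1) converge to the solution $(u,g\,dt\,d\mu)$ of (1.2) for which $\|g\|_{L^2(dt\,d\mu)}$ is least. The measure $\mu$ is carried by a subset of $\partial\Omega$ of Hausdorff dimension at most $D$ and of zero harmonic measure.*

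**Remark 1.6.** In a chord-arc domain $f'$ is outer [17], so $\Sigma=\emptyset$ exactly when the Poisson kernel lies in $L^2(ds)$. By Dahlberg's theorem [7], $\Sigma=\emptyset$ for every Lipschitz domain. At the other end, the von Koch snowflake is a self-similar quasidisk (Appendix A.2). It is therefore cheaper to control than a smooth domain, by a power of $\varepsilon$. Its limiting control acts on a set of dimension less than one, although its boundary has dimension $\log4/\log3$.

The proofs have two parts. The analytic part is an observability inequality that is uniform over all measures with a polynomial lower bound on discs centred on an arc. The geometric part estimates $m_\varepsilon$, by means of Makarov's martingale [14] for $\log|f'|$.

Section 2 contains the trace and Carleman estimates. Section 3 proves uniform observability and a convergence result. The three theorems are proved in Section 4, and Section 5 lists what remains open. Two technical proofs are deferred to the Appendix.

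## 2. Preliminaries

### 2.1. Trace

In the disc, $H=L^2(\mathbb D,\rho)$ and $A=-\rho^{-1}\Delta$, where $\rho=|f'|^2d^{-\alpha}$. By Koebe's theorems [17], $d\asymp\sigma|f'|$, $|f'|\ge c\sigma$, and $|f'|$ varies by a bounded factor on sets of bounded hyperbolic diameter. If $\gamma$ is a Hölder exponent of $f$, then
$$c\sigma^2\le d\le C\sigma^\gamma,\qquad \sigma^2\rho\asymp d^{2-\alpha}\le C\sigma^\beta .\tag{2.1}$$
Here we fix a small $\beta\in(0,1)$ with $1/\beta\notin\mathbb N$. Since $\rho\le Cd^{-2/\gamma}$, hypothesis (H) gives
$$\int_{\mathbb D}\rho^p\le C\int_\Omega d^{-\alpha-2(p-1)/\gamma}\,dx<\infty\tag{2.2}$$
for some $p\in(1,2)$, which we also fix. Write $p'$ for its conjugate exponent. By (2.2), $H_0^1(\mathbb D)$ embeds compactly in $H$, so $A$ is positive and has compact resolvent.

**Proposition 2.1.** *For some integer $k$, the space $X=\operatorname{dom}(A^k)$ is contained in $W^{2,p}(\mathbb D)\cap C^1(\overline{\mathbb D})$, and*
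$$\|Nv\|_{C^\beta(\overline{\mathbb D})}+\|NAv\|_{C^\beta(\overline{\mathbb D})}\le C\|A^kv\|.$$

*Proof.* The function $A^{-1}F$ is the Green potential of $\rho F$. By Cauchy–Schwarz and (2.2), $A^{-1}$ maps $H$ into $L^\infty$. It maps $L^\infty$ into $W^{2,p}$.

A radial computation shows that the Green potential of $\sigma^{s-2}$ is $O(\sigma^s)$ for $0<s<1$, and $O(\sigma)$ for $s>1$. By (2.1), each application of $A^{-1}$ therefore gains a factor $\sigma^\beta$, until the bound $C\sigma$ is reached.

One more application gives $v$ with $|\Delta v|\le C\sigma^{\beta-1}$. The odd reflection of $v$ then satisfies $\int_{B(z,r)}|\Delta v|\le Cr^{1+\beta}$, and the standard estimate for Newtonian potentials gives $v\in C^{1,\beta}(\overline{\mathbb D})$. Near $\mathbb T$, $Nv$ is an average of $-\partial_rv$ along a radius, so $Nv\in C^\beta$. Increasing $k$ by one gives the bound for $NAv$. ∎

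### 2.2. Two estimates of Carleman type

Let $\mathcal S(\Lambda)$ be the class of functions $U\in W^{2,p}(\mathbb D)\cap C^1(\overline{\mathbb D})$, with values in a real Euclidean space, such that for some $V\ge0$
$$U|_{\mathbb T}=0,\qquad|\Delta U|\le V|U|,\qquad\|V\|_{L^p}\le\Lambda,\qquad V\le\Lambda(1-|z|^2)^{-2}.$$
No constant below depends on the dimension of the target.

Write $z=e^{iw}$, with $w=x+iy$ on the cylinder $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$. Extend $U$ oddly in $y$, and denote again by $V$ the even extension of $|z|^2V$. On the cylinder, $U\in W^{2,p}_{\rm loc}\cap C^1$ and
$$|\Delta U|\le V|U|,\qquad \|V\|_{L^p}\le2\Lambda,\qquad V\le\Lambda y^{-2}.$$
Split $U$ on $B(w,2s)$, $s\le1$, into a harmonic function and a Newtonian potential. With $B_s=B(w,s)$ and $S$ any circle, this gives
$$[U]_{C^{2/p'}(B_s)}+\|\nabla U\|_{L^2(B_s)}+\|\nabla U\|_{L^1(S\cap B_s)}\le Cs^{-1}(1+\Lambda)\sup_{B_{2s}}|U|.\tag{2.3}$$

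The first lemma is a form of Carleman's planar argument [4]. See also [9, Section 5] for vector-valued unique continuation by Cauchy transforms.

**Lemma 2.2.** *There are $\delta_0,C>0$, depending only on $p$, with the following property. Let $B$ be the unit disc, and let $U\in W^{2,p}(B)\cap C^1(\overline B)$ satisfy $|\Delta U|\le V|U|$ with $\|V\|_{L^p(B)}\le\delta_0$. Let $Q$ be holomorphic in $B$ and continuous up to $\partial B$, except for finitely many simple poles $x_j\in B$ at which $U$ vanishes. Then*
$$\|QU\|_{L^{p'}(B)}\le C\Big(\sup_{\partial B}|QU|+\int_{\partial B}|Q||\nabla U|+\sum_j|\operatorname{Res}_{x_j}Q|\,|\nabla U(x_j)|\Big).$$

*Proof.* Let $E$ denote the expression in parentheses. The function $QU$ is bounded. Put $F=\chi_BQ\,\partial U$. The distribution $\bar\partial F$ is the sum of $\frac14\chi_BQ\Delta U$, a measure on $\partial B$, and point masses at the $x_j$. Its total variation is at most $C(E+\delta_0\|QU\|_{p'})$. Since $F$ is the Cauchy transform of $\bar\partial F$, the same bound holds for $\|F\|_{s}$, for each $s<2$.

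Next, $\partial(\chi_B\overline QU)$ is the sum of a function of modulus $|F|$ and a measure on $\partial B$ with density at most $\sup_{\partial B}|QU|$. Choose $s$ with $1/s-1/2<1/p'$. The conjugate Cauchy formula and Young's inequality give $\|QU\|_{p'}\le C(E+\delta_0\|QU\|_{p'})$. For small $\delta_0$ the last term is absorbed. ∎

Put $L=\log^2\Lambda$ and $W=(M(V^p))^{1/p}$, where $M$ is the uncentred maximal operator over discs of radius at most one. Fix $q\in(1,p)$ and put $\kappa_0=1/q-1/p$. The weak $(1,1)$ inequality gives
$$\|W\|_{L^q(S)}\le C\Lambda|S|^{\kappa_0}\quad\text{for every measurable }S.\tag{2.4}$$
The next lemma is proved in Appendix A.1.

**Lemma 2.3.** *Let $m\ge1$, $\Lambda\ge\Lambda_0(m,p)$ and $U\in\mathcal S(\Lambda)$. Let $B=B(w_0,R)$ be a disc of the cylinder with $\Lambda^{-m}\le R\le1$. Suppose that $|\varphi(w)-\varphi(w')|\le\Lambda^m|w-w'|^{1/m}$ on $2B$, and that one of the following holds in $B$:*

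*(i) $\Delta\varphi\ge L(W+R^{-2})$;*

*(ii) $\varphi\in W^{2,\infty}$, $\Delta\varphi\ge\tau$, $|\nabla\varphi|\ge\tau$ and $V\le\tau^{3/2}/4$, where $LR^{-2}\le\tau\le\Lambda$.*

*Then $e^\varphi|U|$ does not attain a positive maximum over $2B$ at $w_0$.*

### 2.3. Propagation of smallness from an arc

**Proposition 2.4.** *There is $a\in(0,1)$ such that, for every arc $I\subset\mathbb T$, every $\Lambda\ge\Lambda_0(p,I)$ and every $U\in\mathcal S(\Lambda)$,*
$$\sup_{\mathbb D}|U|\le\exp(\Lambda^a)\sup_I|\nabla U|.\tag{2.5}$$
*If $U\not\equiv0$, then $\nabla U$ vanishes at only finitely many points of $\mathbb T$.*

*Proof.* Normalize $\sup|U|=1$. The exponents $a_0,a_1,a_2\in(0,1)$ below depend only on $p$.

*Step 1: a central disc.* We show that
$$\sup_{y\ge2}|U|\ge\exp(-\Lambda^{a_0}).\tag{2.6}$$
Set $\delta=\Lambda^{-1/16}$, $\eta=\Lambda^{-1/4}$ and $\tau=\Lambda^{15/16}$. The function $\mathcal E=\frac1{4\pi}\log(\cosh y-\cos x)$ is a fundamental solution of $\Delta$ on the cylinder, and $\partial_y\mathcal E$ has the sign of $y$. Define
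$$\varphi=L\,\mathcal E*(W\chi_{|y|<\delta})+\psi(y),\qquad \psi''=\tau+\frac\tau\eta\chi_{\delta\le|y|\le\delta+3\eta},\qquad\psi(0)=\psi'(0)=0.$$
By (2.4), a Hölder norm of $\varphi$ on $\{|y|\le3\}$ is at most $C(L\Lambda\delta^{\kappa_0}+\tau)$. In particular $\operatorname{osc}\varphi\le\Lambda^{a_0}$ there.

On $\{|y|\ge\delta\}$ we have $V,W\le C\Lambda\delta^{-2}=C\Lambda^{18/16}$. For $W$, use the pointwise bound on $V$ for discs of radius at most $\delta/4$, and the $L^p$ bound for larger discs.

Since $\tau/\eta=\Lambda^{19/16}$, it follows that $\Delta\varphi\ge L(W+\eta^{-2})$ on $\{|y|\le\delta+3\eta\}$. On $\{|y|>\delta+\eta\}$, the $y$-derivatives of both terms of $\varphi$ have the sign of $y$. Hence $|\nabla\varphi|\ge|\psi'|\ge\tau$ there. In that region we also have $\Delta\varphi\ge\tau$ and $V\le\tau^{3/2}/4$.

Apply Lemma 2.3 with $R=\eta$ to the maximum of $e^\varphi|U|$ over $\{|y|\le3\}$. Case (i) excludes $|y|\le\delta+2\eta$, and case (ii) excludes $\delta+2\eta<|y|\le2$. This proves (2.6).

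*Step 2: a small disc on the boundary.* Let $\xi$ be real. Put $r_1=\Lambda^{-\kappa_1}$, where $0<\kappa_1<1$ and $(1+\kappa_1)a_0<1$. Put $r_2=\Lambda^{-p'}$. We show that
$$\sup_{B(\xi,r_2)}|U|\ge\exp(-\Lambda^{a_2}).\tag{2.7}$$
Let $\Phi$ be an automorphism of $\mathbb D$ with $\Phi(0)=(1-r_1/4)e^{i\xi}$. Then $|\Phi'|\le8/r_1$. The pointwise bound in the definition of $\mathcal S$ is Möbius invariant, so $U\circ\Phi\in\mathcal S(8\Lambda/r_1)$. Step 1 gives a point $w_1\in B(\xi,r_1)$ with $|U(w_1)|\ge\exp(-\Lambda^{a_1})$. We may assume $|w_1-\xi|\ge r_2$.

On the annulus $r_2/2\le|w-\xi|\le6r_1$, take
$$\varphi(w)=\frac L{2\pi}\int_{B(\xi,6r_1)}W(w')\log|w-w'|\,dw'+13L\log^2|w-\xi|-3\Lambda^{a_1}\log|w-\xi|.$$
By (2.4), the first two terms are $O(L\Lambda r_1^{2\kappa_0}+L^2)$. After enlarging $a_1<1$, their sum is at most $\Lambda^{a_1}$ in absolute value.

Consider a maximum point $w_0$ of $e^\varphi|U|$ on the annulus. Lemma 2.3(i), with $R=|w_0-\xi|/4$, excludes $r_2\le|w_0-\xi|\le4r_1$. Comparison with $w_1$ excludes $|w_0-\xi|>4r_1$, because $\log4>1$. Hence $|w_0-\xi|<r_2$, and the same comparison gives
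$$|U(w_0)|\ge\big(r_2/(2er_1)\big)^{3\Lambda^{a_1}}.$$
This proves (2.7).

*Step 3: the boundary data.* Rescale $B(\xi,8r_2)$ to the unit disc. The rescaled potential has $L^p$ norm at most $Cr_2^{2/p'}\Lambda=C/\Lambda\le\delta_0$. Take distinct real points $x_1,\dots,x_n\in[-1/8,1/8]$, and put $P=\prod(w-x_j)$. Then $|P|\le(3/8)^n$ on $B(0,1/4)$ and $|P|\ge(7/8)^n$ on the unit circle. Apply Lemma 2.2 with $Q=1/P$. Together with (2.3) and (2.7), it yields
$$\exp(-C\Lambda^{a_2})\le\|U\|_{L^{p'}(B(0,1/4))}\le\Lambda^C(3/7)^n+C\sum_j\frac{|\nabla U(x_j)|}{|P'(x_j)|}.\tag{2.8}$$
Choose $n=\lceil C'\Lambda^{a_2}\rceil$, with $C'$ so large that the first term on the right is absorbed.

For (2.5), let $e^{i\xi}$ be the midpoint of $I$ and take equally spaced $x_j$. Then $|P'(x_j)|\ge(8n)^{-n}$, and any $a\in(a_2,1)$ works.

If the zeros of $\nabla U$ on $\mathbb T$ had an accumulation point $e^{i\xi}$, we could choose all the $x_j$ among them. This would contradict (2.8). ∎

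## 3. Uniform null controllability

For a finite positive measure $\nu$ on $\overline{\mathbb D}$, set
$$\|v\|_\nu^2=\int_0^T\!\!\int|Ne^{-tA}v|^2\,d\nu\,dt,\qquad K(\nu)=\sup\{\|e^{-TA}v\|:\ v\in X,\ \|v\|_\nu\le1\}.$$
If $K(\nu)<\infty$, the Riesz representation theorem gives, for each $u_0$, a unique $g$ of least norm in $L^2(dt\,d\nu)$ such that $u(T)=0$ in (1.3). Its norm is
$$\|g\|=\sup\{(u_0,e^{-TA}v):\ v\in X,\ \|v\|_\nu\le1\}.\tag{3.1}$$
Thus $K_\varepsilon=K(m_\varepsilon)$. For a constant $s>0$ we have $K(s\nu)=s^{-1/2}K(\nu)$, and the optimal measure $g\,dt\,d\nu$ is the same for $\nu$ and $s\nu$. Testing with an eigenfunction gives
$$K(\nu)\ge c\,\nu(\overline{\mathbb D})^{-1/2}.\tag{3.2}$$

Call a family of measures *uniformly spread* if there are an arc $I$ and constants $c,m>0$ such that each member satisfies
$$\nu(B(\zeta,r))\ge cr^m\qquad(\zeta\in I,\ 0<r\le1).$$
No upper bound on the masses is required.

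**Theorem 3.1.** *For each $T>0$, $K(\nu)$ is bounded on every uniformly spread family.*

*Proof.* We use the frequency splitting of Lebeau and Robbiano [12], in the telescoping form of Miller [16].

*Low frequencies.* Let $\Pi_\lambda$ be the spectral projection of $A$ on $[0,\lambda]$. We claim that, for large $\lambda$ and $v=\Pi_\lambda v$,
$$\|v\|\le e^{C\lambda^a}\sup\{|Ne^{-tA}v(\zeta)|:\ \zeta\in I,\ 0\le t\le C\lambda^{a-1}\}.\tag{3.3}$$
The function $U=((2\lambda)^{-j}A^jv)_{j\ge0}$ takes values in a finite-dimensional subspace of $\ell^2$, and $|\Delta U|\le2\lambda\rho|U|$. By (2.1) and (2.2), $U\in\mathcal S(\Lambda)$ with $\Lambda=C\lambda$. Put $F_\zeta(t)=Ne^{-tA}v(\zeta)$. Then (2.5) gives
$$\|v\|\le Ce^{\Lambda^a}\sup_{\zeta\in I}\sum_{j\ge0}(2\lambda)^{-j}|F_\zeta^{(j)}(0)|.$$
Each $F_\zeta$ is entire, with
$$|F_\zeta(t)|\le C\lambda^ke^{\lambda|t|}\|v\|,\qquad |F_\zeta^{(j)}(0)|\le C\lambda^{j+k}\|v\|.$$
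Let $n=\lceil3\Lambda^a\rceil$ and $R=n/\lambda$. The terms with $j>n$ are absorbed by the left side. By Cauchy's inequalities and $j!\le n^j$, the other terms sum to at most $2\max_{|t|=R}|F_\zeta|$. The two-constants theorem in $\{|t|<2R\}\setminus[0,R]$ bounds this maximum by
$$\big(\max_{[0,R]}|F_\zeta|\big)^{\theta}\big(C\lambda^ke^{2n}\|v\|\big)^{1-\theta},$$
with an absolute $\theta>0$. This proves (3.3).

*One short time interval.* Now let $v(t)=e^{-tA}v(0)$ be any solution, and let $\tau>0$ be small. Define $\lambda$ by $\lambda^{a-1}=\tau^2$. Then $\lambda^a=\lambda\tau^2$, and $\lambda\tau=\tau^{-s}$ for a fixed $s>0$. Put
$$S=\sup_{[\tau/2,\tau]\times I}|Nv|,\qquad \mathcal O=\int_0^\tau\!\!\int|Nv|^2\,d\nu\,dt.$$
Apply (3.3) to $\Pi_\lambda v(\tau/2)$, and estimate the high frequencies by Proposition 2.1. The result is
$$\|v(\tau)\|\le e^{C\lambda\tau^2}\big(S+C\tau^{-k}e^{-\lambda\tau/4}\|v(0)\|\big).$$
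On $[\tau/2,\tau]\times\overline{\mathbb D}$, the function $Nv$ has $C^\beta$ norm at most $C\tau^{-k}\|v(0)\|$. Averaging over space-time neighbourhoods of radius $r\le\tau/4$ gives
$$S\le Cr^{-(m+1)/2}\mathcal O^{1/2}+Cr^\beta\tau^{-k}\|v(0)\|.$$
Take $r=e^{-\lambda\tau}$. For all $\tau\le\tau_0$ we obtain
$$\|v(\tau)\|^2\le e^{C_1\tau^{-s}}\mathcal O+e^{-c_1\tau^{-s}}\|v(0)\|^2,\tag{3.4}$$
with constants that are uniform over the family.

*Summation.* Let $\vartheta^{-s}=1+c_1/C_1$, $t_j=\vartheta^j\min(T,\tau_0)$ and $\tau_j=t_j-t_{j+1}$. By (3.4),
$$e^{-C_1\tau_j^{-s}}\|v(t_j)\|^2-e^{-C_1\tau_{j+1}^{-s}}\|v(t_{j+1})\|^2\le\int_{t_{j+1}}^{t_j}\!\int|Nv|^2\,d\nu\,dt.$$
Sum over $j\ge0$ and use $\|v(T)\|\le\|v(t_0)\|$. ∎

**Corollary 3.2.** *Let $(\nu_n)$ be uniformly spread, and let $\|v_n\|_{\nu_n}\le1$. A subsequence of $e^{-tA}v_n$ converges in $X$, locally uniformly in $t>0$, to a function $v$ with $v(t+s)=e^{-tA}v(s)$ for $t,s>0$.*

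*Proof.* By Theorem 3.1 in short times, $e^{-sA}v_n$ is bounded in $H$ for each $s>0$. The operator $e^{-sA}:H\to X$ is compact, and a diagonal argument concludes. ∎

**Proposition 3.3.** *Let $(\nu_n)$ be uniformly spread and converge weakly to a finite measure $\nu$. Then $K(\nu_n)\to K(\nu)<\infty$. For each $u_0$, the optimal controls satisfy $\|g_n\|\to\|g\|$ and $g_n\,dt\,d\nu_n\to g\,dt\,d\nu$ weakly. The states converge in $X'$ at every time.*

*Proof.* The lower bounds pass to $\nu$, so $K(\nu)<\infty$. For fixed $v\in X$ we have $\|v\|_{\nu_n}\to\|v\|_\nu$. Hence (3.1) gives $\liminf\|g_n\|\ge\|g\|$.

For the converse, choose $v_n$ with $\|v_n\|_{\nu_n}\le1$ and $(u_0,e^{-TA}v_n)\ge\|g_n\|-1/n$. Apply Corollary 3.2 along a subsequence realizing $\limsup\|g_n\|$. The limit satisfies $\int_0^T\!\int|Nv|^2d\nu\,dt\le1$. For $s>0$, formula (3.1) applied to $v(s)$ gives
$$(u_0,v(T+s))\le\|g\|\Big(\int_s^{T+s}\!\!\int|Nv|^2d\nu\,dt\Big)^{1/2}.$$
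Letting $s\to0$ yields $\limsup\|g_n\|\le\|g\|$. The same two arguments, with $\|e^{-TA}v\|$ in place of $(u_0,e^{-TA}v)$, give $K(\nu_n)\to K(\nu)$.

The measures $b_n=g_n\,dt\,d\nu_n$ are bounded. Any weak limit $b$ satisfies $|\int\phi\,db|\le\|g\|\,\|\phi\|_{L^2(dt\,d\nu)}$ for continuous $\phi$. Thus $b=\tilde g\,dt\,d\nu$ with $\|\tilde g\|\le\|g\|$. Passing to the limit in (1.3) shows that $\tilde g$ is a null control, so $\tilde g=g$.

Finally, $|b_n|$ gives mass $O(\sqrt\eta)$ to any time interval of length $\eta$. So the restrictions to $[0,t]\times\overline{\mathbb D}$ also converge weakly. By Proposition 2.1, the test functions in (1.3) with $\|A^kv\|\le1$ are bounded and equicontinuous. This gives convergence in $X'$. ∎

## 4. Proof of the main results

### 4.1. A lower bound for the layer measure

For a dyadic arc $J\subset\mathbb T$ with normalized length $|J|=2^{-n}\le1/4$ and midpoint $\zeta_J$, put
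$$z_J=(1-|J|)\zeta_J,\qquad B_J=B(z_J,|J|/10),\qquad Q_J=\{r\zeta:\ \zeta\in J,\ 1-2|J|\le r\le1\}.$$
We use the following result of Makarov [14]. Since $\log f'$ is a Bloch function, the mean of $\log|f'(r\zeta)|$ over $J$ has a limit $Y_J$ as $r\to1$, and
$$\big|Y_J-\log|f'(z_J)|\big|\le C.$$
Thus $(Y_J)$ is a dyadic martingale with bounded increments. Put $\ell_J=|J|e^{Y_J}$. Then $d\asymp\ell_J$ on $B_J$, and $c|J|^2\le\ell_J\le C|J|^\gamma$.

**Lemma 4.1.** *There are a dyadic arc $J_0$ with $f(Q_{J_0})\subset O$ and a number $\theta\in[0,1]$ such that*
$$m_\varepsilon(Q_J)\ge c\,\varepsilon^{3-\alpha-\theta/2}|J|^6\qquad(J\subset J_0\text{ dyadic},\ 0<\varepsilon<1).\tag{4.1}$$
*One may always take $\theta=0$. If $\partial\Omega$ is porous on lines, one may take $\theta>0$.*

*Proof.* *Step 1: a stopping time.* Suppose that $n_0\ge1$ and $\theta\in[0,1]$ are such that, for all $J\subset J_0$,
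$$\sum_{J'\subset J,\ |J'|=2^{-n_0}|J|}|J'|^{1+\theta}e^{-Y_{J'}}\ge|J|^{1+\theta}e^{-Y_J}.\tag{4.2}$$
By Jensen's inequality, this always holds with $n_0=1$ and $\theta=0$.

Choose $c_1$ so that $\ell_J\le c_1\varepsilon$ implies $d<\varepsilon$ on $B_J$. If $\ell_J\le c_1\varepsilon$, then (2.1) gives $m_\varepsilon(B_J)\ge c|J|^2\ell_J^{2-\alpha}\ge c|J|^6$, and (4.1) holds.

Otherwise, subdivide $J$ by $n_0$ generations at a time, and stop at the first arcs $J'$ with $\ell_{J'}\le c_1\varepsilon$. These arcs form a finite partition of $J$. They satisfy $\ell_{J'}\asymp\varepsilon$ and $|J'|\le C\varepsilon^{1/2}$. Hence
$$m_\varepsilon(Q_J)\ge c\,\varepsilon^{2-\alpha}\sum|J'|^2\ge c\,\varepsilon^{3-\alpha}\sum|J'|e^{-Y_{J'}}.\tag{4.3}$$
Iterating (4.2), we get
$$\sum|J'|e^{-Y_{J'}}\ge c\,\varepsilon^{-\theta/2}\sum|J'|^{1+\theta}e^{-Y_{J'}}\ge c\,\varepsilon^{-\theta/2}|J|^{1+\theta}e^{-Y_J}.$$
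Since $e^{-Y_J}\ge c|J|$, this proves (4.1).

*Step 2: the gain from porosity.* Assume that $\partial\Omega$ is porous on lines. We claim that, for some $n_0$, every $J$ with $|J|\le2^{-n_0}$ has a descendant $J'$ within $n_0$ generations such that $|Y_{J'}-Y_J|\ge1$.

If not, choose for each $n$ an arc $J_n$ for which this fails with $n_0=n$. On the rectangle $|\operatorname{Re}w|<1$, $0<\operatorname{Im}w<1$, define
$$F_n(w)=\big(f(\zeta_{J_n}e^{i|J_n|w})-f(z_{J_n})\big)/\ell_{J_n}.$$
Let $\Omega_n$ be the correspondingly translated and rescaled domain. For $\operatorname{Im}w\ge2^{-n}$,
$$|F_n'(w)|\asymp1,\qquad\operatorname{dist}(F_n(w),\partial\Omega_n)\le C\operatorname{Im}w.$$
A subsequence converges locally uniformly to a holomorphic $F$ with $|F'|\asymp1$. This function is Lipschitz up to the real axis. By Fatou's theorem, its boundary function has a nonzero derivative at some $x_0\in(-1,1)$.

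For $|t|\le h$, the point $F(x_0)+tF'(x_0)$ is within $o(h)$ of $F(x_0+t+ih^2)$. So, for small $h$ and then large $n$, a segment of length comparable to $h$ lies within $o(h)$ of $\partial\Omega_n$. This contradicts porosity on lines, and the claim follows.

By the martingale property, $J'$ may be taken exactly $n_0$ generations below $J$. The function $e^{-t}-1+t$ is nonnegative, and it is at least $1/e$ for $|t|\ge1$. The mean of $e^{Y_J-Y_{J'}}$ over that generation is therefore at least $1+2^{-n_0}/e$. This is (4.2), with $2^{n_0\theta}=1+2^{-n_0}/e$, once $|J_0|\le2^{-n_0}$. ∎

Each disc $B(\zeta,r)$ with $\zeta\in J_0$ and $r\le1$ contains some $Q_J$ with $J\subset J_0$ and $|J|\ge cr$. So the measures $\varepsilon^{-(3-\alpha)+\theta/2}m_\varepsilon$ are uniformly spread.

### 4.2. Proof of Theorem 1.3

Define
$$\nu_\varepsilon=\sum_{J\subset J_0}|J|^8\,\frac{m_\varepsilon|_{Q_J}}{m_\varepsilon(Q_J)}.$$
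These measures have bounded mass and are uniformly spread. By (4.1) with $\theta=0$, and since $\sum_J|J|^2<\infty$, we have $\nu_\varepsilon\le C\varepsilon^{-(3-\alpha)}m_\varepsilon$.

Let $g_\varepsilon$ be the optimal control for $\nu_\varepsilon$, and put $h_\varepsilon=\sigma g_\varepsilon\,d\nu_\varepsilon/dm_\varepsilon$. Then $h_\varepsilon$ is a null control for (1.1). By Theorem 3.1,
$$\|h_\varepsilon\|^2_{L^2(0,T;H)}=\int_0^T\!\!\int g_\varepsilon^2\,\frac{d\nu_\varepsilon}{dm_\varepsilon}\,d\nu_\varepsilon\,dt\le C\varepsilon^{-(3-\alpha)}\|u_0\|^2.$$
Every sequence $\varepsilon\to0$ has a subsequence along which $\nu_\varepsilon$ converges weakly. The limit is supported in $\Gamma^*$, because $d\ge c\sigma^2$. Proposition 3.3 completes the proof. ∎

### 4.3. Proof of Theorem 1.4

Part (c) follows from Lemma 4.1 and Theorem 3.1, with $\kappa=\theta/4$.

For the other parts put $\hat m_\varepsilon=\varepsilon^{-(3-\alpha)}m_\varepsilon$. This family is uniformly spread, and $K(\hat m_\varepsilon)=\varepsilon^{(3-\alpha)/2}K_\varepsilon$. Let $Y_n(\zeta)=Y_J$, where $\zeta\in J$ and $|J|=2^{-n}$. Then
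$$e^{-Y_n(\zeta)}\asymp|f'(r\zeta)|^{-1}\qquad\text{when }1-r\asymp2^{-n}.\tag{4.4}$$

*Proof of (a).* Near a regular point, $e^{-Y_n/2}$ is a submartingale bounded in $L^2$. By Doob's inequality and (4.4), the function $F^*(\zeta)=\sup_r|f'(r\zeta)|^{-1}$ is integrable on a neighbourhood of $\Gamma^*$.

Where $F^*$ is finite, $1/f'$ is bounded in Stolz angles. By the theorems of Plessner and Privalov [17], $f'$ has a finite nonzero angular limit at almost every point $\zeta$ of that neighbourhood. At such a point,
$$d(r\zeta)/(1-r)\to|f'(\zeta)|.$$
The upper bound follows by integrating $f'$ along the radius. For the lower bound, note that $f'=f'(\zeta)+o(1)$ on $B(r\zeta,s(1-r))$ for each fixed $s<1$.

For $\phi\in C(\overline{\mathbb D})$,
$$\int\phi\,d\hat m_\varepsilon=\int_{\mathbb T}\Big(\varepsilon^{\alpha-3}\int_0^1\phi\,\sigma^2|f'|^2d^{-\alpha}\chi_{\omega_\varepsilon}\,r\,dr\Big)|d\zeta|.$$
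For small $\varepsilon$, only the neighbourhood above contributes. The integrand of the radial integral is $O(\varepsilon^{2-\alpha})$, and $d<\varepsilon$ forces $\sigma\le C\varepsilon F^*(\zeta)$. So the expression in parentheses is dominated by $CF^*$. It tends almost everywhere to $\phi\chi_\Gamma/((3-\alpha)|f'|)$. Hence
$$\hat m_\varepsilon\to\nu_0:=\frac{\chi_\Gamma\,|d\zeta|}{(3-\alpha)|f'|}\quad\text{weakly}.$$
The measure $g\,dt\,d\nu_0$ is the Dirichlet datum $b=\chi_\Gamma\,g/((3-\alpha)|f'|)$, and
$$\|g\|^2_{L^2(dt\,d\nu_0)}=(3-\alpha)\|b\|^2_{L^2(dt\,ds)}.$$
Now (a) follows from Proposition 3.3 and (3.2).

*Proof of (b).* Let $\zeta\in\Sigma\cap\Gamma$. We first show that $\hat m_\varepsilon(B(\zeta,r))\to\infty$ for every $r>0$. By (4.4), there are arbitrarily small dyadic arcs $J$ with $\zeta\in\overline J$ and $\sup_n\int_Je^{-Y_n}=\infty$. Choose one with $Q_J\subset B(\zeta,r)$ and $f(Q_J)\subset O$, so that (4.3) applies to it with $n_0=1$. For fixed $n$ and small $\varepsilon$, all the stopped arcs have generation at least $n$. Jensen's inequality gives
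$$\liminf_{\varepsilon\to0}\hat m_\varepsilon(Q_J)\ge c\int_Je^{-Y_n}.$$
Taking the supremum over $n$ proves the assertion.

Suppose now that $K(\hat m_{\varepsilon_n})\ge2c>0$ along a sequence $\varepsilon_n\to0$. Choose $v_n$ with $\|v_n\|_{\hat m_{\varepsilon_n}}\le1$ and $\|e^{-TA}v_n\|\ge c$. Corollary 3.2 gives a limit $v$ with $v(T)\ne0$, and $Ne^{-tA}v_n\to Nv$ locally uniformly.

The blow-up of the masses forces $Nv=0$ on $(0,T)\times(\Sigma\cap\Gamma)$. By analyticity in time, this holds for all $t>0$. Let $\lambda$ be the least eigenvalue present in $v$. As $t\to\infty$, $e^{\lambda t}v(t)$ converges in $X$ to a nonzero eigenfunction. Its gradient vanishes on the infinite set $\Sigma\cap\Gamma$, which contradicts Proposition 2.4. ∎

### 4.4. Proof of Theorem 1.5

A *boundary disc* is a disc centred on $\partial\Omega$. For a quasidisk, $f$ is a homeomorphism of the closures and $f^{-1}$ is Hölder continuous [17]. A quasidisk is also a nontangentially accessible domain. Let $G=\log(1/|z|)$ be its Green function, so that $G\asymp\sigma$ near the boundary. For small boundary discs $B$ of radius $r$, we use the following results of Jerison and Kenig [11].

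1. The measure $\varpi$ is doubling on $\partial\Omega$.
2. The set $B\cap\Omega$ contains a disc of radius $cr$. At points of $B\cap\Omega$ with $d\asymp r$, one has $G\asymp\varpi(B)$.
3. There is $M\ge4$ such that, if two positive harmonic functions in $MB\cap\Omega$ vanish continuously on $MB\cap\partial\Omega$, their quotient varies by a bounded factor on $2B\cap\Omega$.

*Step 1: scaling of harmonic measure.* Multiplicativity arguments of this kind go back to Carleson [5]. Put
$$Z(S,s)=\sup\sum_j\varpi(B(\xi_j,s))^2,\qquad Z(s)=Z(\partial\Omega,s),$$
where the supremum is over $s$-separated subsets $\{\xi_j\}$ of $S\cap\partial\Omega$. By doubling, every maximal $s$-separated subset gives a comparable sum, and changing $s$ by a bounded factor changes $Z$ by a bounded factor. Doubling also gives $Z(s)\asymp(\varpi\otimes\varpi)\{|\xi-\eta|<s\}$.

Let $B,B'$ be boundary discs with radii $r,r'\le r_1$, where $r_1$ is small. Apply Definition 1.2(III) to $MB$ and $B'$. The resulting similarity $F$ has ratio $\varrho\asymp r'/r$. Apply fact 3 to $G$ and $G\circ F$, and then use facts 1 and 2. For $\xi\in B\cap\partial\Omega$ and $s\le r$, this gives
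$$\frac{\varpi(B(F(\xi),\varrho s))}{\varpi(B')}\asymp\frac{\varpi(B(\xi,s))}{\varpi(B)}.$$
Hence $Z(B,tr)/\varpi(B)^2\le CZ(B',tr')/\varpi(B')^2$ for $t\le1$. The reverse inequality holds by symmetry. Letting $B'$ run through a finite cover of $\partial\Omega$ by boundary discs of radius $r_1$, we obtain
$$Z(B,tr)\asymp\varpi(B)^2Z(t).\tag{4.5}$$
Summing over a maximal $r$-separated set of centres gives $Z(tr)\asymp Z(t)Z(r)$. So $\log Z(2^{-n})$ is additive in $n$ up to a bounded error, and therefore linear up to a bounded error. Thus $Z(s)\asymp s^D$. Since $Z$ is bounded, $D\ge0$.

*Step 2: the layer measure.* Let $B$ be a boundary disc with $2\varepsilon\le r\le r_1/2$. For $s\le\varepsilon$, grouping the centres into discs of radius $\varepsilon$ gives $Z(2B,s)\le CZ(2B,\varepsilon)$. By fact 2, the part of $B\cap\Omega$ where $s/2\le d<s$ has $m_\varepsilon$-measure at most $Cs^{2-\alpha}Z(2B,s)$. Sum over $s=2^{-j}\varepsilon$ and use (4.5):
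$$m_\varepsilon(B)\le C\varepsilon^{2-\alpha+D}r^{-D}\varpi(B)^2.\tag{4.6}$$
If $B\subset O$, the reverse inequality also holds. To see this, take a maximal $\varepsilon$-separated subset $\{\xi_j\}$ of $\frac12B\cap\partial\Omega$, and integrate over the interior discs that fact 2 provides in the sets $B(\xi_j,\varepsilon/2)$.

Consequently $M_\varepsilon:=m_\varepsilon(\mathbb D)\asymp\varepsilon^{2-\alpha+D}$. Put $\mu_\varepsilon=m_\varepsilon/M_\varepsilon$. Every small boundary disc $B\subset O$ satisfies
$$\mu_\varepsilon(B)\ge cr^2\varpi(B)^2\ge cr^C.$$
For $r<2\varepsilon$ this follows from $m_\varepsilon\ge m_{r/2}$. Since $f^{-1}$ is Hölder continuous, the family $(\mu_\varepsilon)$ is uniformly spread. Theorem 3.1 and (3.2) give
$$K_\varepsilon=M_\varepsilon^{-1/2}K(\mu_\varepsilon)\asymp\varepsilon^{-(2-\alpha+D)/2}.$$
The convergence statements follow from Proposition 3.3.

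*Step 3: $D<1$.* We show that $\partial\Omega$ is porous on lines. Otherwise there are segments $S_n$ lying within $|S_n|/n$ of $\partial\Omega$. By self-similarity with $r'=r_0$, we may assume that their lengths are bounded below. In the limit, $\partial\Omega$ contains a segment.

Since $\partial\Omega$ is a Jordan curve, some boundary disc $B'$ meets it only in that segment. Every small boundary disc is mapped into $B'$ by a similarity as in Definition 1.2(III). So $\partial\Omega$ is locally straight everywhere, which is impossible for a closed curve.

Lemma 4.1 now gives $M_\varepsilon\ge c\,\varepsilon^{3-\alpha-\theta/2}$ with $\theta>0$. Hence $D\le1-\theta/2$.

*Step 4: the limit is singular.* By (4.6), every weak limit $\mu$ satisfies
$$\mu(B(\xi,r))\le Cr^{-D}\varpi(B(\xi,r))^2$$
for small boundary discs. By differentiation of measures, $\varpi(B(\xi,r))/\mu(B(\xi,r))$ stays bounded as $r\to0$, for $\mu$-almost every $\xi$. At those points the two facts together give
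$$\liminf_{r\to0}r^{-D}\mu(B(\xi,r))>0.$$
By the Vitali covering lemma, this set has $\sigma$-finite $D$-dimensional Hausdorff measure. Makarov's theorem [13] states that the harmonic measure of a simply connected planar domain vanishes on every set of Hausdorff dimension less than one. This completes the proof. ∎

## 5. Further extensions and open questions

### 5.1. Finitely many singular points

Theorem 1.4 does not decide the case where $\Sigma\cap\Gamma$ is finite and nonempty. This happens, for instance, at the tip of a straight slit, where $f'$ has a simple zero. The proof of part (b) still gives $\varepsilon^{(3-\alpha)/2}K_\varepsilon\to0$ if no eigenfunction $e$ has $Ne=0$ on all of $\Sigma\cap\Gamma$. We do not know the rate.

### 5.2. The limit measure

Theorem 1.5 gives convergence along subsequences. For the von Koch snowflake, it is natural to expect that $\mu_\varepsilon$ and the rescaled cost are asymptotically periodic in $\log\varepsilon$. We have not proved this, and we have not computed $D$.

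### 5.3. Other operators and dimensions

The proofs use conformal maps and the factorization $\Delta=4\partial\bar\partial$. They do not cover higher dimensions, or the divergence-form degenerate operators proposed in [2].

## Appendix A

### A.1. Proof of Lemma 2.3

Suppose that $e^\varphi|U|\le1$ on $2B$, with equality at $w_0$. On discs of radius $\Lambda^{-C}$ the oscillation of $\varphi$ is at most one. Cover $\overline B$ by such discs and use (2.3). For every $r\le R$ this gives
$$\|e^\varphi\nabla U\|_{L^2(B)}+\int_{\partial B(w_0,r)}e^\varphi|\nabla U|\le\Lambda^C,\qquad e^\varphi|U|\ge\tfrac12\ \text{ on }B(w_0,\Lambda^{-C}).\tag{A.1}$$

*Case (i).* Write $B_r=B(w_0,r)$. Let $r\le R$ be the largest radius with $r^{2/p'}\|V\|_{L^p(B_r)}\le\delta_0$. Then $r\ge\Lambda^{-C}$. Either $r=R$, or equality holds and $W\ge cr^{-2}$ on $B_r$. In both cases $\int_{B_{r/2}}\Delta\varphi\ge cL$.

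Let $\phi$ be the harmonic function in $B_r$ that equals $\varphi$ on $\partial B_r$. The difference $\phi-\varphi$ is the Green potential of $\Delta\varphi$, so $\phi-\varphi\ge cL$ on $B_{r/2}$. Since $\varphi$ is Hölder continuous, $e^\phi=|Q|$ with $Q$ holomorphic in $B_r$ and continuous on $\overline{B_r}$. The rescaled Lemma 2.2 and (A.1) give
$$e^{cL}\Lambda^{-C}\le r^{-2/p'}\|e^\phi U\|_{L^{p'}(B_r)}\le\Lambda^C.$$
As $L=\log^2\Lambda$, this is false for large $\Lambda$.

*Case (ii).* Put $\psi=\varphi-\tau|w-w_0|^2/8$. Then $\Delta\psi\ge\tau/2$ and $|\nabla\psi|\ge\tau/2$ in $B$. For real $v\in H^2$ with compact support in $B$,
$$\int|\Delta v|^2e^{2\psi}\ge2\int\Delta\psi\,|\nabla v|^2e^{2\psi},\qquad\int|\nabla v|^2e^{2\psi}\ge\int(|\nabla\psi|^2+\Delta\psi)\,v^2e^{2\psi}.$$
The first inequality is Hörmander's [10]. The operator $\mathcal T=\bar\partial-\psi_{\bar w}$ satisfies $[\mathcal T^*,\mathcal T]=\Delta\psi/2$, and one applies this identity to $e^\psi\partial v$. The second follows by expanding $|\nabla(e^\psi v)-e^\psi v\nabla\psi|^2$ and integrating by parts. Together they give
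$$\|e^\psi\Delta v\|_2\ge\tfrac12\tau^{3/2}\|e^\psi v\|_2,$$
which is the gain behind Meshkov's exponent [15].

Apply this to the components of $\chi U$, where $\chi\in C_c^\infty(B)$ is a standard cutoff equal to one on $\frac12B$. The term $V\chi|U|$ is absorbed. On the support of $\nabla\chi$ we have $\psi\le\varphi-L/32$. By (A.1),
$$\Lambda^{-C}\le\tfrac14\tau^{3/2}\|e^\psi\chi U\|_2\le\|e^\psi[\Delta,\chi]U\|_2\le\Lambda^Ce^{-L/32}.$$
This is also false for large $\Lambda$. ∎

### A.2. The von Koch snowflake is self-similar

The boundary of the snowflake is a quasicircle [17]: the smaller arc between two of its points has diameter at most a constant times their distance. At generation $j$ it consists of $3\cdot4^j$ Koch arcs with chords of length $3^{-j}$. Up to an orientation-preserving similarity, two consecutive arcs form one of two figures, according as the interior angle between their chords is $\pi/3$ or $4\pi/3$.

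Let $B=B(\eta,r)$ and $B'$ be small boundary discs. Choose $j$ with $3^{-j}\asymp C_0r$, where $C_0$ is large. Take an arc of generation $j$ that contains $\eta$, together with its neighbour at the endpoint nearer to $\eta$. The disc $\frac12B'$ contains a pair of consecutive arcs of the same type, with chords of length at least $cr'$. Let $F$ be the orientation-preserving similarity between the two pairs.

For large $C_0$ we have $F(B)\subset B'$. By the quasicircle property, $B$ and $F(B)$ meet $\partial\Omega$ only in these pairs. Since $\Omega$ lies to the left of both pairs, $F(\Omega\cap B)=\Omega\cap F(B)$.
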